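\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tsel}{T_{\mathrm{sel}}}
\newcommand{\Tcert}{T_{\mathrm{cert}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}{\mathbf{1}}

\title{Selecting and Certifying a Persistent Leader in Design-Based Multi-arm Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-based confidence sequences let an agent track the running mean reward of every arm of a bandit, with no model for the rewards, and stop when one arm is ahead of the rest. We determine how soon this can happen. Suppose that $K$ arms have fixed rewards in $[0,1]$, and that the running mean of one arm exceeds all others by at least a known margin $\Delta\le1/4$ at every time. For every error probability $\alpha\le0.05$, we find up to universal constants the number of rounds that the best adaptive design needs, in the worst case, to \textit{select} this arm. For small margins it is $K\Delta^{-2}\sqrt{\log(1/\alpha)\log(K/\alpha)}$, the geometric mean of the optimal rate for $iid$ rewards and the rate given by a union bound. For fixed $\Delta$ and $\alpha$ it grows as $K(1/\Delta)^{\log^*K}$. It is harder to \textit{certify} that the arm is ahead by a rule that stays valid for all rewards in $[0,1]$. For $\Delta\le1/40$ this takes of order $K\Delta^{-2}\log(K/\alpha)$ rounds. In the worst case, therefore, no adaptive design with any exact design-based confidence sequence beats a uniformly randomized experiment with a Bonferroni correction by more than a constant factor.
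\end{abstract}

\newpage

\section{Introduction}

A common reason to run a multi-armed bandit (MAB) is to find the best of many treatments quickly. When the rewards are independent and identically distributed ($iid$), the gain from adapting is well understood. If one of $K$ arms beats the others by $\Delta$, uniform allocation and a union bound find it with probability $1-\alpha$ in $O(K\Delta^{-2}\log(K/\alpha))$ rounds. An adaptive design needs only $O(K\Delta^{-2}\log(1/\alpha))$ rounds, and this is optimal \citep{evendar,mannor}. Adaptivity thus removes the cost of multiplicity.

\citet{ham} proposed to analyze bandits without the $iid$ assumption. They hold the potential outcomes fixed, take the running mean reward of each arm as the estimand, and derive confidence sequences from the randomization alone. One intended use is to end the experiment when an arm is seen to beat all the others. They do not study how long this takes, or how much a better design or a tighter confidence sequence could shorten it.

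We answer these questions in the case most favorable to early stopping, where the same arm leads by a margin $\Delta$ at every time. Two tasks must be distinguished. The first is \textit{selection}, in which the agent trusts that such a leader exists and has to name it. The second is \textit{certification}, in which the agent has to declare that an arm is currently ahead, and the declaration must be reliable whether or not a leader exists. Confidence sequences perform the second task. For $iid$ rewards, both tasks take a number of rounds linear in $K$ \citep{karnin}.

Our main contribution is the minimax sample size of both tasks, up to universal constants, for rewards in $[0,1]$, a known margin, and $\alpha\le0.05$. Neither is linear in $K$, and the two differ. Selection (Section~\ref{section:selection}, $\Delta\le1/4$) is governed by an explicit recursion. At a fixed $\alpha$, it costs $K\sqrt{\log K}/\Delta^2$ rounds for small margins and $K(1/\Delta)^{\log^*K}$ rounds for a fixed margin. Certification (Section~\ref{section:certification}, $\Delta\le1/40$) costs the full union bound under every design and every stopping rule. The reason in both cases is that a running mean depends on early rounds, which cannot be sampled again once the agent has learned which arms matter. Section~\ref{section:setting} gives the setting, Section~\ref{section:related} discusses earlier work, and the appendices contain the proofs.

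\section{Setup: Estimands and Sample Sizes}
\label{section:setting}
This section recalls the framework of \citet{ham}, defines the two sample sizes, and records the concentration bound that we use. Logarithms are natural, $\ell:=\log(1/\alpha)$, and $a\asymp b$ means that $a/b$ lies between two positive universal constants.

\subsection{Design-Based Bandits}
A \textit{table} is a fixed array of potential outcomes $Y_t(w)\in[0,1]$, indexed by rounds $t\ge1$ and arms $w\in\{0,\dots,K-1\}$. In round $t$ the agent pulls an arm $W_t$ and sees only $Y_t=Y_t(W_t)$. A \textit{design} chooses $W_t$ as a function of the earlier observations and of a random seed that is independent of the table. We write $\mathcal F_t$ for the history of actions and rewards, and $p_{t\mid t-1}(w):=\Pr(W_t=w\mid\mathcal F_{t-1})$. The estimands are
$$Q_t(w):=\frac1t\sum_{j=1}^tY_j(w),\qquad \tau_t(w,w'):=Q_t(w)-Q_t(w').$$
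Our lower bounds cover all designs. The designs that attain them have $p_{t\mid t-1}(w)\ge1/(2K)$, so they satisfy the probabilistic assignment assumption of \citet{ham}.

\subsection{Selection and Certification}
We measure speed on the following tables.
\begin{assumption}[Persistent Leader]
\label{assumption:leader}
There is an arm $w^\star$ such that $\tau_t(w^\star,w)\ge\Delta$ for all $t\ge1$ and all $w\ne w^\star$.
\end{assumption}
This is the adversarial regime with a gap of \citet{seldin}, imposed from the first round. It constrains only cumulative rewards. The agent knows $K$, $\Delta$ and $\alpha$.

\begin{definition}[Selection]
$\Tsel(K,\Delta,\alpha)$ is the smallest $T$ for which some agent outputs $w^\star$ after $T$ rounds with probability at least $1-\alpha$, on every table satisfying Assumption~\ref{assumption:leader}.
\end{definition}

\begin{definition}[Certification]
A \textit{level-$\alpha$ certificate} consists of a design, a stopping time $\nu\le\infty$, and an arm $\hat w$ chosen at time $\nu$, such that on \textit{every} table
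\begin{equation}
\label{eq:validity}
\Pr\big(\nu<\infty\text{ and }\tau_\nu(\hat w,w)\le0\text{ for some }w\ne\hat w\big)\le\alpha .
\end{equation}
$\Tcert(K,\Delta,\alpha)$ is the smallest $T$ for which some level-$\alpha$ certificate has $\Pr(\nu\le T,\ \hat w=w^\star)\ge1-\alpha$ on every table satisfying Assumption~\ref{assumption:leader}.
\end{definition}

Any confidence sequences for the $Q_t(w)$ or the $\tau_t(w,w')$ with simultaneous coverage $1-\alpha$ give a certificate: stop when they place one arm strictly above all others. A lower bound on $\Tcert$ therefore applies to all of them. Note also that $\Tcert\ge\Tsel$.

\subsection{Estimation}
We use the inverse propensity score estimators
$$\hat\tau_t(w):=\frac{\ind\{W_t=w\}Y_t}{p_{t\mid t-1}(w)},\qquad \hat Q_t(w):=\frac1t\sum_{j=1}^t\hat\tau_j(w).$$
The error $\hat\tau_t(w)-Y_t(w)$ is a martingale difference. Its absolute value and its conditional variance are both at most $1/p_{t\mid t-1}(w)$. The following bound is standard (see \citealp{howard}), and Appendix~\ref{appendix:lemmas} recalls the proof.

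\begin{lemma}[Linear boundary]
\label{lemma:ville}
Let $\lambda,y>0$. Let $\xi_t$ be martingale differences with $|\lambda\xi_t|\le1$ and with conditional variances bounded by constants $\sigma_t^2$. Then
$$\Pr\Big(\exists t:\ \sum_{j\le t}\xi_j\ge\lambda\sum_{j\le t}\sigma_j^2+\frac y\lambda\Big)\le e^{-y}.$$
\end{lemma}

\section{Design-based Selection for Multi-arm Bandits}
\label{section:selection}
We first state the sample size for selection and then give a design that attains it.

\subsection{The Optimal Sample Size}
Let $\phi(z):=1+\ell^{-1}\log(\Delta^2z)$, and define
\begin{equation}
\label{eq:Psi}
\Psi(z):=\begin{cases}\sqrt z, & 1\le z\le\Delta^{-2},\\[2pt] \Delta^{-1}\,\Psi(\phi(z)), & z>\Delta^{-2}.\end{cases}
\end{equation}

\begin{lemma}[Properties of $\Psi$]
\label{lemma:Psi}
If $\Delta\le1/4$ and $\alpha\le1/20$, then $\Psi$ is well defined, continuous and strictly increasing on $[1,\infty)$, and $\Psi(z)/\sqrt z$ is non-increasing.
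\end{lemma}

\begin{theorem}[Sample size for design-based selection]
\label{theorem:selection}
For all $K\ge2$, $0<\Delta\le1/4$ and $0<\alpha\le1/20$,
$$\Tsel(K,\Delta,\alpha)\asymp\frac{K\log(1/\alpha)}{\Delta^2}\,\Psi(z^\star),\qquad\text{where } z^\star:=\frac{\log(K/\alpha)}{\log(1/\alpha)} .$$
The lower bound holds even for tables that also satisfy $Y_t(w^\star)\ge Y_t(w)$ for all $t$ and $w$.
\end{theorem}

The upper bound is proved in Appendix~\ref{appendix:upper} and the lower bound in Appendix~\ref{appendix:lower}. The first factor is the $iid$ sample size, so $\Psi(z^\star)$ is the price of dropping the $iid$ assumption. It has a simple form in two regimes. Let $\log^*K$ be the number of times the logarithm must be applied to $K$ to reach a value of at most one.

\begin{corollary}[Small and fixed margins]
\label{corollary:regimes}
Under the conditions of Theorem~\ref{theorem:selection}, the following hold.
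\begin{enumerate}
\item[(a)] If $\Delta^2\le\log(1/\alpha)/\log(K/\alpha)$, then
$$\Tsel\asymp\frac K{\Delta^2}\sqrt{\log(1/\alpha)\log(K/\alpha)} .$$
\item[(b)] $\Tsel$ equals $K(1/\Delta)^{\log^*K}$ up to factors that depend only on $\Delta$ and $\alpha$.
\end{enumerate}
\end{corollary}

The next example is an informal description of the tables behind the lower bound.

\begin{example}[Arms that fall behind early]
\label{example:groups}
Fix $\alpha$. During the first $s_0\approx K/\Delta^2$ rounds, half of the arms trail the leader by about $\Delta$ per round. The leader is hidden among them and is pulled about $1/\Delta^2$ times. A second group of arms trails by about $\beta\Delta$ per round in this period, and afterwards pays exactly what the leader pays. It can do so until time about $\beta s_0$ without violating Assumption~\ref{assumption:leader}. A fraction $e^{-O(\beta^2)}$ of this group looked like the leader in the early rounds, and later pulls cannot tell them apart. Taking $\beta$ of order $\sqrt{\log K}$ gives part (a).

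Because rewards are bounded, $\beta$ is at most of order $1/\Delta$. To go further, a third group pays almost nothing while the second group imitates the leader. It can then imitate the leader for $1/\Delta$ times as long. A fourth group does the same after the third, and so on. Each additional group exponentiates the number of arms required, which gives part (b).
\end{example}

\subsection{Halving with Moving Windows}
\label{subsection:design}
As in median elimination \citep{evendar} and sequential halving \citep{karnin}, our design repeatedly discards half of the candidates. It differs in when it does so and in which rounds it uses to rank them. Put $B:=22000\,K\ell/\Delta^2$ and $I:=\lceil\log_2K\rceil$. For $0\le i\le I$, let
$$n_i:=\lceil K2^{-i}\rceil,\qquad z_i:=1+\frac{i\log2}{\ell},\qquad \psi_i:=\Psi(z_i).$$
Set $t_0:=0$ and, for $i\ge1$,
\begin{equation}
\label{eq:schedule}
t_i:=\big\lceil B(2\psi_i-\sqrt{\psi_i})\big\rceil,\qquad k(i):=\max\big\{0,\lfloor\log_2(\Delta^2z_i)\rfloor\big\}.
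\end{equation}
Let $\mathcal A_0$ contain all arms. For $i=1,\dots,I$, the agent takes two steps.
\begin{enumerate}
\item In rounds $t_{i-1}<t\le t_i$, use $p_{t\mid t-1}(w)=\dfrac1{2K}+\dfrac{\ind\{w\in\mathcal A_{i-1}\}}{2n_{i-1}}$.
\item Let $\mathcal A_i$ be the $n_i$ arms of $\mathcal A_{i-1}$ with the largest scores $\sum_{t_{k(i)}<t\le t_i}\hat\tau_t(w)$.
\end{enumerate}
The output is the single arm in $\mathcal A_I$.

For small margins $k(i)=0$, so every ranking uses the whole history. Otherwise the later rankings ignore the earliest rounds, whose weights are too variable. The leader can have gained at most $t_{k(i)}$ in those rounds, and the term $-\sqrt{\psi_i}$ in Equation~\eqref{eq:schedule} ensures that enough of its lead falls inside the window. The analysis uses Assumption~\ref{assumption:leader} only at the times $t_1,\dots,t_I$.

\section{Design-based Certification for Multi-arm Bandits}
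\label{section:certification}
We now turn to the stopping problem of \citet{ham}. Theorem~\ref{theorem:selection} shows that adaptivity removes part of the factor $\log K$ for selection. For certification it removes none of it.

\begin{theorem}[Sample size for design-based certification]
\label{theorem:certification}
For all $K\ge2$, $0<\Delta\le1/40$ and $0<\alpha\le1/20$,
$$\Tcert(K,\Delta,\alpha)\asymp\frac{K\log(K/\alpha)}{\Delta^2}.$$
In addition, the following hold.
\begin{enumerate}
\item[(a)] The upper bound is attained by $p_{t\mid t-1}(w)=1/K$ and the open intervals
\begin{equation}
\label{eq:CS}
\hat Q_t(w)\pm\Big(\frac\Delta8+\frac{8K\log(2K/\alpha)}{\Delta t}\Big),
\end{equation}
which on every table cover $Q_t(w)$ for all $t$ and $w$ with probability at least $1-\alpha$.
\item[(b)] There are universal constants $c>0$ and $K_0$ such that, if $K\ge K_0$, every level-$\alpha$ certificate has $\Pr(\nu\le cK\log K/\Delta^2)\le1/2$ on some table satisfying Assumption~\ref{assumption:leader}.
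\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appendix:certification}. Part (a) is routine. It uses a linear boundary, as does the exact confidence sequence of \citet{ham}, here tuned to $\Delta$ and corrected for $K$ arms. The content of the theorem is part (b).

The main difficulty in part (b) is that the agent chooses when to stop. We need tables that look as if they had a persistent leader, but on which that arm is not ahead at any time when the agent might declare it. We split time into doubling periods and give each period its own rival, which is ahead throughout that period. Each rival is concealed among many arms that rise at the same time from a lower starting point.

\section{Comparison with Related Works}
\label{section:related}
The closest upper bound is due to \citet{allesiardo}. Under a related condition, in which gaps are averaged over initial segments with weights that depend on the number of surviving arms, they select the best arm in $O(K\Delta^{-2}\log(K/(\alpha\Delta)))$ rounds without knowing $\Delta$. \citet{seldin} study regret under a persistent gap, and \citet{zierahn} study identification when the gaps are constant and all means shift together.

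The closest lower bounds are those of \citet{abbasi}, extended to linear bandits by \citet{maynard}. These papers fix a horizon $T$, impose a gap only at $T$, and show that the best error exponent for $K$ unrelated arms is of order $T\Delta^2/K$. In terms of sample size, this leaves open the range between $K\Delta^{-2}\log(1/\alpha)$ and $K\Delta^{-2}\log(K/\alpha)$. Our theorems locate selection and certification of a persistent leader within this range. We are not aware of an earlier bound for either task that is superlinear in $K$ from below, or of one for selection that is $o(K\log K)$ from above.

Several ingredients come from earlier work. Hiding a difference in an early phase and promoting the arm later is the device of \citet{abbasi}. The change of measure is standard \citep{kaufmann}, and the truncated likelihood ratio in Appendix~\ref{appendix:certification} follows the treatment of sparse mixtures by \citet{ingster}. \citet{liang} mix bandit algorithms with uniform allocation for design-based inference. Finally, \citet{agarwal} show that about $\log^*K$ batches are necessary and sufficient for $iid$ selection with a sample size linear in $K$. Our tower of exponentials is similar to theirs. Here, however, the agent is fully sequential, and the stages are imposed by the rewards.

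Our results have three limitations. They are worst-case statements, so adaptive designs may help much more on particular tables. The upper bounds use the value of $\Delta$. The constants are large, and the second case of Equation~\eqref{eq:Psi} is reached only for astronomically many arms.

\newpage
\appendix

\section{Proofs of Lemmas~\ref{lemma:ville} and \ref{lemma:Psi} and Corollary~\ref{corollary:regimes}}
\label{appendix:lemmas}
Throughout the appendices, $\ell\ge\log20>2.99$.

\begin{proof}[Proof of Lemma~\ref{lemma:ville}]
Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda\sum_{j\le t}\xi_j-\lambda^2\sum_{j\le t}\sigma_j^2)$ is a non-negative supermartingale starting at one. By Ville's inequality, it reaches $e^y$ with probability at most $e^{-y}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:Psi}]
For $z\ge\Delta^{-2}$ we have $1\le\phi(z)\le\Delta^2z$, so the recursion terminates. The two cases of Equation~\eqref{eq:Psi} agree at $z=\Delta^{-2}$. On $[\Delta^{-2},\infty)$ the function $\phi$ is continuous and strictly increasing, and $\phi(z)/z$ is decreasing because $z\phi'(z)=1/\ell<\phi(z)$. Moreover,
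$$\frac{\Psi(z)}{\sqrt z}=\frac{\Psi(\phi(z))}{\sqrt{\phi(z)}}\sqrt{\frac{\phi(z)}{\Delta^2z}} .$$
All claims now follow on $[1,\Delta^{-2j}]$ by induction on $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:regimes}]
Part (a) is the case $z^\star\le\Delta^{-2}$ of Theorem~\ref{theorem:selection}. For part (b), let $j(z)$ be the number of applications of $\phi$ that bring $z$ into $[1,\Delta^{-2}]$. Then $\Delta^{-j(z)}\le\Psi(z)\le\Delta^{-j(z)-1}$. Above a threshold that depends only on $\Delta$ and $\alpha$, we have
$$\phi(z)\le\log z\qquad\text{and}\qquad2\ell\phi(z)\ge\log(2\ell z).$$
Each application above the threshold therefore lowers $\log^*z$ by at least one, and lowers $\log^*(2\ell z)$ by at most one. Below the threshold, a bounded number of applications remain. Hence $j(z^\star)=\log^*z^\star+O(1)=\log^*K+O(1)$.
\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{theorem:selection}}
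\label{appendix:upper}
We analyze the design of Section~\ref{subsection:design}. The map $\psi\mapsto2\psi-\sqrt\psi$ is increasing on $[1,\infty)$. Thus the $t_i$ are non-decreasing, and $B\psi_i\le t_i\le2B\psi_i$ for $i\ge1$. Since $z_I\le2z^\star$, Lemma~\ref{lemma:Psi} gives $t_I\le3B\Psi(z^\star)$, which is the claimed number of rounds.

It remains to bound the error probability. Fix $1\le i\le I$, and write $k=k(i)$ and $\rho=\Delta^2z_i2^{-k}$. Then $\rho<2$. Also $k<i$, because $\Delta^2z_i<1+i\le2^i$.

\paragraph{Step 1: The lead inside the window.}
Over the rounds in $(t_k,t_i]$, the total reward of $w^\star$ exceeds that of every other arm by at least $\Delta t_i-t_k$. We claim that
\begin{equation}
\label{eq:margin}
\Delta t_i-t_k\ge2x,\qquad\text{where } x:=\tfrac18B\sqrt{\psi_k\rho}.
\end{equation}
If $k=0$, then $\psi_k=1$ and $z_i<2\Delta^{-2}$. So $\psi_i\ge\min\{\sqrt{z_i},1/\Delta\}\ge\sqrt{z_i/2}$, and $\Delta t_i\ge B\sqrt{\rho/2}\ge2x$.

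If $k\ge1$, then $z_i>\Delta^{-2}$ and $z_k\le\phi(z_i)$. Hence $\psi_k\le\psi':=\Psi(\phi(z_i))=\Delta\psi_i$, and
$$\Delta t_i-t_k\ge B\big(2\psi'-\sqrt{\Delta\psi'}\big)-B\big(2\psi'-\sqrt{\psi'}\big)-1\ge\tfrac12B\sqrt{\psi_k}-1\ge2x .$$
Here we used $\Delta\le1/4$, $\rho<2$ and $B\ge7$.

\paragraph{Step 2: The noise inside the window.}
For each arm $w$, define
$$M(w):=\sum_{j=k+1}^i\ \sum_{t_{j-1}<t\le t_j}\ind\{w\in\mathcal A_{j-1}\}\big(\hat\tau_t(w)-Y_t(w)\big).$$
This is a sum of martingale differences. For $w\in\mathcal A_{i-1}$, it is the error of the score of $w$. In stage $j$, the absolute values and conditional variances of the summands are at most $2n_{j-1}\le8K2^{-j}$. By Lemma~\ref{lemma:Psi},
$$t_j\le2B\psi_k\sqrt{z_j/z_k}\le2B\psi_k\sqrt{1+j-k}.$$
Jensen's inequality gives $\sum_{d\ge1}2^{-d}\sqrt{1+d}\le\sqrt3$, so the variance bounds sum to at most
$$16KB\psi_k2^{-k}\sum_{d\ge1}2^{-d}\sqrt{1+d}\le V:=28KB\psi_k2^{-k}.$$
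Take $\lambda=x/(2V)=2^k\sqrt{\rho/\psi_k}/(448K)$. The summands are bounded by $4K2^{-k}\le1/\lambda$, so Lemma~\ref{lemma:ville} applies with $y=x^2/(4V)$. For either sign,
$$\Pr\big(\pm M(w)\ge x\big)\le\exp\Big(-\frac{B\Delta^2z_i}{7168K}\Big)\le e^{-3\ell z_i}=\alpha^38^{-i}.$$

\paragraph{Step 3: The leader survives.}
Suppose that $w^\star\in\mathcal A_{i-1}\setminus\mathcal A_i$. By Equation~\eqref{eq:margin}, either $M(w^\star)\le-x$, or at least $n_i$ arms have $M(w)\ge x$. By Markov's inequality, the second event has probability at most $K\alpha^38^{-i}/n_i\le\alpha^34^{-i}$. The total error probability is at most $\sum_{i\ge1}\alpha^3(8^{-i}+4^{-i})<\alpha$. \qed

\section{Proof of the Lower Bound in Theorem~\ref{theorem:selection}}
\label{appendix:lower}

\subsection{Random Tables with a Hidden Arm}
\label{appendix:hidden}
A \textit{type} is a deterministic sequence $\mu=(\mu_t)_{t\ge1}$ in $[0,1]$. An arm of type $\mu$ has rewards $\ind\{U_t\le\mu_t\}$, where the $U_t$ are independent, uniform on $(0,1)$, and shared by all arms. The whole table is drawn before the experiment starts. Because the agent sees one entry per round, the likelihood of type $\mu$ for the observations from arm $w$ is
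$$L_t^\mu(w):=\prod_{j\le t:\,W_j=w}\mu_j^{Y_j}(1-\mu_j)^{1-Y_j}.$$

Fix a set $\mathcal S$ of $n$ arms, a finitely supported distribution $\pi$ on types, and the types of the arms outside $\mathcal S$. Under $P$, the arms in $\mathcal S$ have independent types drawn from $\pi$. Under $P^\mu$, we also draw $v$ uniformly from $\mathcal S$ and replace its type by $\mu$. Let
$$\bar L_t(w):=\sum_{\mu'}\pi(\mu')L_t^{\mu'}(w),\qquad R_t^\mu(w):=\frac{L_t^\mu(w)}{\bar L_t(w)},$$
with $R_t^\mu(w)=\infty$ if $\bar L_t(w)=0$. We write $\kl(p,q)$ for the Kullback--Leibler divergence between Bernoulli laws, and recall that $\kl(p,q)\le(p-q)^2/(q(1-q))$.

\begin{lemma}[Hidden arm]
\label{lemma:hidden}
The following hold for every design.
\begin{enumerate}
\item[(a)] If the arm $A$ is determined by the seed and the first $t$ rounds, then for every $r>0$,
$$P^\mu\big(A=v,\ R_t^\mu(v)\le r\big)\le r/n .$$
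\item[(b)] Let $s\le t$. Suppose that $\mu$ agrees in the first $s$ rounds with a type of $\pi$-probability at least $1/2$. Suppose also that $\kl(\mu_j,\mu_j')\le\kappa$ for $j\le s$, and that $\mu_j=\mu_j'$ for $s<j\le t$. Then the joint laws of $v$, the seed and the first $t$ rounds satisfy
$$\frac{dP^\mu}{dP^{\mu'}}=\frac{L_t^\mu(v)}{L_t^{\mu'}(v)},\qquad\KL(P^\mu\,\|\,P^{\mu'})\le\frac{2s\kappa}n .$$
\end{enumerate}
\end{lemma}
\begin{proof}
Given the seed, the $P$-probability of a history is a product over arms, in which $w\in\mathcal S$ contributes $\bar L_t(w)$. Under $P^\mu$ and given $v=w$, this one factor is replaced by $L_t^\mu(w)$. The probability in (a) therefore equals
$$\frac1n\sum_{w\in\mathcal S}E_P\big[R_t^\mu(w)\ind\{A=w,\ R_t^\mu(w)\le r\}\big]\le\frac rn .$$
The same factorization gives the density in (b). Under $P^\mu$ we have $R_j^\mu(v)\le2$ for $j\le s$. Applying (a) at time $j-1$ with $A=W_j$ gives $P^\mu(W_j=v)\le2/n$. By the chain rule, the divergence is $\sum_{j\le s}P^\mu(W_j=v)\,\kl(\mu_j,\mu_j')\le2s\kappa/n$.
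\end{proof}

We also use two standard consequences of $\KL(P_1\|P_2)\le\kappa$. For $x>0$ and any event $G$,
\begin{gather}
P_1\Big(\log\frac{dP_1}{dP_2}>x\Big)\le\frac{\kappa+1/e}x,\label{eq:KLtail}\\
P_1(G)\ge\tfrac12\quad\Longrightarrow\quad P_2(G)\ge\tfrac14e^{-2\kappa}.\label{eq:KLevent}
\end{gather}
The first is Markov's inequality, since the negative part of the log density has $P_1$-mean at most $1/e$. The second follows from $\kappa\ge\kl(P_1(G),P_2(G))\ge\frac12\log(1/P_2(G))-\log2$.

\subsection{The Construction and Its Analysis}

\paragraph{Step 1: Parameters.}
Let $\theta=96$ and
$$q(a):=\frac{1-e^{-\theta a}}{1-e^{-\theta}},\qquad f(a):=\frac{1+q(1/2)}2-q(a),\qquad0\le a\le\tfrac12 .$$
Since $q(1/2)<1$, the Lipschitz function $f$ is bounded away from zero and one. Hence $\kl(f(a),f(a'))\le C_0(a-a')^2$ for a universal $C_0\ge1$. Put $c=1/(4000C_0)$ and $s_0=\lfloor cK\ell/\Delta^2\rfloor$. If $s_0<2$, then $K\ell\Delta^{-2}\Psi(z^\star)$ is bounded by a universal constant, and the claim follows from $\Tsel\ge1$. So assume that $s_0\ge2$.

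If $\Psi(z^\star)<4$, set $J=0$. Otherwise choose an integer $J\ge1$ and $\beta\in[4,1/\Delta]$ with
$$\Psi(z^\star)/4\le\beta\Delta^{1-J}\le\Psi(z^\star).$$
This is possible because consecutive intervals $[4\Delta^{1-J},\Delta^{-J}]$ are separated by a factor of four. When $J\ge1$, define
$$x_1:=\ell\beta^2,\qquad x_{j+1}:=\ell\Delta^{-2}e^{x_j-\ell}.$$
Then $\phi(x_{j+1}/\ell)=x_j/\ell$, so $\Psi(x_j/\ell)=\beta\Delta^{1-j}$. Using Lemma~\ref{lemma:Psi} and $x_1\ge16\ell>47$, we obtain
\begin{equation}
\label{eq:x}
x_J\le\ell+\log K,\quad\beta\Delta^{1-j}\le\sqrt{x_j},\quad x_{j+1}\ge2x_j,\quad2^{j+3}\ell\le x_j\le e^{x_j/8}.
\end{equation}
For $1\le j\le J$, define the times $s_j:=s_0+d_j$, where
$$d_1:=\lfloor\beta s_0/2\rfloor-s_0,\qquad d_j:=\lfloor(1-2^{-j})d_{j-1}/\Delta\rfloor\quad(j\ge2).$$
We have $d_1\ge\max\{2,\beta s_0/8\}$ and $d_j\ge3d_{j-1}$. Thus $d_{j-1}/\Delta\ge2^j$, which gives $d_j\ge(1-2^{1-j})d_{j-1}/\Delta$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, it follows that
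\begin{equation}
\label{eq:d}
s_J\ge s_0\Psi(z^\star)/128,\qquad d_j\le\beta\Delta^{1-j}s_0\le\sqrt{x_j}\,s_0 .
\end{equation}
The first inequality also holds when $J=0$. It therefore suffices to show that $\Tsel>s_J$.

\paragraph{Step 2: The random table.}
The leader $v$ is uniform over all $K$ arms. The table begins with $b=\lfloor\ell/2\rfloor\ge\ell/4$ opening rounds. In each of them we draw a fresh fair bit $\zeta$. The leader pays $(1+\zeta)/2$ and all other arms pay $\zeta/2$.

We number the rounds after the opening $1,2,\dots$ and generate them as in Appendix~\ref{appendix:hidden}, with $\mathcal S$ the set of all arms. The leader has type $\star$. The other arms have type $j$ with probability $2^{-j-1}$ for $1\le j\le J$, and type $0$ with the remaining probability, which exceeds $1/2$. The types are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Type & Mean for $t\le s_0$ & Mean for $t>s_0$\\
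\hline
$\star$ & $f(0)$ & $1$\\
$0$ & $f(\Delta)$ & $0$\\
$1$ & $f(\beta\Delta/2)$ & $1$ on $(s_0,s_1]$, then $0$\\
$j\ge2$ & $f(\Delta)$ & $e^{-2\theta j}$ on $(s_0,s_{j-1}]$, $1$ on $(s_{j-1},s_j]$, then $0$\\
\hline
\end{tabular}
\end{center}
Because the $U_t$ are shared, the leader pays at least as much as every other arm in every round.

\paragraph{Step 3: Assumption~\ref{assumption:leader} fails with probability at most $3\alpha^3$.}
Fix a type $j$, and let $D_t\in\{0,1\}$ be the leader's reward minus the reward of that type. We compare $D_t$ with a deterministic target $a_t$. For $t\le s_0$, set $a_t=\beta\Delta/2$ if $j=1$ and $a_t=\Delta$ otherwise. If $j\ge2$, set $a_t=1-2^{-j}$ on $(s_0,s_{j-1}]$. In all remaining rounds $D_t$ is deterministic, and we set $a_t=D_t$.

We have $a_t\ge\Delta$ except on $(s_{j-1},s_j]$, where $a_t=0$. The definition of $d_j$ gives $\sum_{t\le s_j}a_t\ge\Delta s_j$. Hence $\sum_{i\le t}a_i\ge\Delta t$ for all $t$. The opening rounds provide a surplus of $b(1/2-\Delta)\ge\ell/16$. So it is enough that the partial sums of $a_t-D_t$ stay below $\ell/32$ within each of the ranges $(0,s_0]$ and $(s_0,s_{j-1}]$.

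On $(0,s_0]$, the variable $D_t$ is Bernoulli with mean $q(a_t)$, so $Ee^{\theta(a_t-D_t)}=1$. Ville's inequality bounds the failure probability by $e^{-\theta\ell/32}=\alpha^3$. In this range, the types produce at most two distinct sequences $(D_t)$. On $(s_0,s_{j-1}]$,
$$Ee^{j\theta(a_t-D_t)}\le e^{-j\theta2^{-j}}(1+e^{-j\theta})\le1,$$
so the failure probability is at most $\alpha^{3j}$. The total is at most $2\alpha^3+\sum_{j\ge2}\alpha^{3j}\le3\alpha^3$.

\paragraph{Step 4: The first $s_0$ rounds.}
In Steps 4 and 5 we leave out the opening rounds. We show that every agent who outputs an arm $\hat w$ after $s_J$ rounds satisfies
\begin{equation}
\label{eq:error}
P^\star(\hat w\ne v)\ge\tfrac14\alpha^{1/20}-2\alpha^4 .
\end{equation}
On the first $s_0$ rounds, Lemma~\ref{lemma:hidden}(b) gives $\KL(P^0\|P^\star)\le2C_0c\ell\le\ell/40$. By Equation~\eqref{eq:KLevent}, an event determined by $v$, the seed and these rounds has $P^\star$-probability at least $\alpha^{1/20}/4$ whenever its $P^0$-probability is at least $1/2$.

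If $J=0$, then $v$ is independent of the data under $P^0$. So $P^0(\hat w\ne v)=1-1/K\ge1/2$, and Equation~\eqref{eq:error} follows.

Now let $J\ge1$. Write $\Lambda_t^j:=L_t^\star(v)/L_t^j(v)$ and
$$G_1:=\big\{\Lambda_{s_0}^0\le e^{x_1/16}\big\}\cap\big\{L_{s_0}^0(v)/L_{s_0}^1(v)\le e^{x_1/16}\big\}.$$
Under $P^0$, the variable $\Lambda_{s_0}^0$ has mean one, so the first condition fails with probability at most $e^{-\ell}\le0.05$. Lemma~\ref{lemma:hidden}(b) gives $\KL(P^0\|P^1)\le x_1/8000$ on the first $s_0$ rounds. By Equation~\eqref{eq:KLtail}, the second condition fails with probability at most $0.002+1/(e\ell)<0.13$. Therefore $P^\star(G_1)\ge\alpha^{1/20}/4$.

\paragraph{Step 5: Each group hides the leader until the next one takes over.}
We work under $P^\star$. Let $N_j$ be the number of pulls of $v$ in $(s_{j-1},s_j]$. For $1\le j<J$, set
$$m_j:=c\ell\Delta^{-2}e^{3x_j/4},\qquad G_{j+1}:=G_j\cap\{N_j\le m_j\}.$$
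We claim that, for $1\le j\le J$,
\begin{equation}
\label{eq:induction}
\Lambda_{s_{j-1}}^j\le e^{x_j/8}\quad\text{on }G_j .
\end{equation}
For $j=1$, this follows by multiplying the two inequalities in $G_1$. Type $j+1\ge2$ agrees with type $0$ up to time $s_0$. Each pull of $v$ in $(s_0,s_j]$ returns $1$ and multiplies $\Lambda^{j+1}$ by $e^{2\theta(j+1)}$. By Equation~\eqref{eq:x}, we have $j(j+1)\le e^{x_j/8}$ and $7x_j/8\le x_j-\ell$. Also $2\theta c\le1/16$. Hence, on $G_{j+1}$,
\begin{align*}
\log\Lambda_{s_j}^{j+1}&\le\frac{x_1}{16}+2\theta j(j+1)m_j\\
&\le\frac{x_1}{16}+2\theta c\,\ell\Delta^{-2}e^{x_j-\ell}\le\frac{x_{j+1}}8 .
\end{align*}
This proves Equation~\eqref{eq:induction}.

Types $\star$ and $j$ agree on $(s_{j-1},s_j]$, and type $j$ has probability $2^{-j-1}$. On $G_j$ we therefore have
$$R_t^\star(v)\le2^{j+1}\Lambda_{s_{j-1}}^j\le e^{x_j/4}\qquad\text{for }s_{j-1}\le t\le s_j .$$
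Apply Lemma~\ref{lemma:hidden}(a) to each pull in $(s_{j-1},s_j]$. With Equation~\eqref{eq:d}, this gives
$$E^\star\big[N_j\ind_{G_j}\big]\le\frac{d_je^{x_j/4}}K\le c\ell\Delta^{-2}\sqrt{x_j}\,e^{x_j/4}.$$
By Markov's inequality, $P^\star(G_j\setminus G_{j+1})\le\sqrt{x_j}\,e^{-x_j/2}\le e^{-x_j/4}$ for $j<J$. Applying Lemma~\ref{lemma:hidden}(a) to the output gives
$$P^\star(G_J,\ \hat w=v)\le e^{x_J/4}/K\le e^{\ell-3x_J/4}\le e^{-x_J/4}.$$
Finally, $\sum_je^{-x_j/4}\le\sum_{j\ge1}\alpha^{2^{j+1}}\le2\alpha^4$. Subtracting this from $P^\star(G_1)$ proves Equation~\eqref{eq:error}.

\paragraph{Step 6: Conclusion.}
In each opening round, the observed reward is $1/2$ with conditional probability $1/2$, whichever arm is pulled. The event that all $b$ opening observations equal $1/2$ thus has probability $2^{-b}\ge\alpha^{0.35}$. It is independent of the seed, $v$, the types and $(U_t)$, so Equation~\eqref{eq:error} applies conditionally on it. For an agent who uses at most $b+s_J$ rounds, the probability that Assumption~\ref{assumption:leader} holds with leader $v$ and that $\hat w\ne v$ is therefore at least
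$$\tfrac14\alpha^{0.4}-2\alpha^4-3\alpha^3>\alpha .$$
The last inequality uses $\alpha^{-0.6}\ge20^{0.6}>6$. Hence the agent errs with probability greater than $\alpha$ on some fixed table satisfying Assumption~\ref{assumption:leader}. \qed

\section{Proof of Theorem~\ref{theorem:certification}}
\label{appendix:certification}

\subsection{Upper Bound}
Apply Lemma~\ref{lemma:ville} to $\pm(\hat\tau_t(w)-Y_t(w))$ with $\sigma_t^2=K$, $\lambda=\Delta/(8K)$ and $y=\log(2K/\alpha)$. A union bound gives the coverage claimed in part (a). Stopping when one interval lies above all others is therefore a level-$\alpha$ certificate. For $t\ge64K\log(2K/\alpha)/\Delta^2$, the radius in Equation~\eqref{eq:CS} is at most $\Delta/4$. On the coverage event and under Assumption~\ref{assumption:leader}, the certificate has then stopped and declared $w^\star$. \qed

\subsection{Lower Bound}
Theorem~\ref{theorem:selection} shows that $\Tcert\ge\Tsel$ is at least of order $K\ell/\Delta^2$. Since $\log(K/\alpha)=\ell+\log K$, it remains to prove part (b). Below, $c>0$ is a small universal constant, unrelated to the one in Appendix~\ref{appendix:lower}. Constants in $O(\cdot)$ are universal and do not depend on $c$. Terms $o(1)$ vanish as $K\to\infty$ for fixed $c$, uniformly in $\Delta$, $\alpha$ and the certificate.

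\paragraph{Step 1: Two random tables.}
Let $J=\lfloor\log_2\log K\rfloor$ and $u_j=2^j\lceil cK/\Delta^2\rceil$. Then $u_{J+1}\ge cK\log K/\Delta^2$, and $u_j\le2^{j+1}cK/\Delta^2$ for large $K$. We use the following types, where $1\le j\le J$. All means lie in $[1/4,3/4]$.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Type & $t\le u_{j-1}$ & $u_{j-1}<t\le u_j$ & $t>u_j$\\
\hline
leader & $1/2+2\Delta$ & $1/2+2\Delta$ & $1/2+2\Delta$\\
plain & $1/2$ & $1/2$ & $1/2$\\
decoy $j$ & $1/2-10\Delta$ & $1/2+10\Delta$ & $1/2$\\
rival $j$ & $1/2$ & $1/2+10\Delta$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Let $\pi$ give probability $1/2$ to the plain type and $1/(2J)$ to each decoy. Put
$$\gamma_j:=J-j+4,\qquad\epsilon_j:=\frac{\gamma_j}{K-1},\qquad\epsilon:=\sum_{j=1}^J\epsilon_j=O(J^2/K).$$
Under both $\mathbb P$ and $\mathbb P'$, a uniformly chosen arm $w^\star$ has the leader type, and the other arms have independent types. Under $\mathbb P$ these types are drawn from $\pi$. Under $\mathbb P'$ each is rival $j$ with probability $\epsilon_j$, and is drawn from $\pi$ with probability $1-\epsilon$.

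Both tables are preceded by $b=\lceil\sqrt K\rceil$ opening rounds, in which $w^\star$ pays $1$ and all other arms pay $0$. We count time, including $\nu$, from the end of the opening. Consider a modified agent who is shown zeros throughout the opening. Its opening pulls are independent of $w^\star$, so under either law it behaves like the real agent except with probability $b/K=o(1)$. We analyze the modified agent, to which Appendix~\ref{appendix:hidden} applies.

\paragraph{Step 2: Under $\mathbb P$, the arm $w^\star$ is a persistent leader.}
Let $D_t$ be the reward of $w^\star$ minus the reward of a given type. These variables are independent, and $ED_t^2\le12\Delta$ because the $U_t$ are shared. For the plain type and for each decoy, $\sum_{i\le t}ED_i\ge2\Delta t$ for all $t$. Lemma~\ref{lemma:ville} with $\lambda=1/12$ and $y=b/24$ shows that
$$b+\sum_{i\le t}D_i\ge\frac b2+\Delta t\ge\Delta(b+t)\qquad\text{for all }t,$$
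except with probability $e^{-b/24}$. There are $J+1$ such types, so Assumption~\ref{assumption:leader} holds with $\mathbb P$-probability $1-o(1)$.

\paragraph{Step 3: Under $\mathbb P'$, the arm $w^\star$ is not ahead at any time in $[u_1,u_{J+1}]$.}
All $J$ rival types occur, except with probability $\sum_je^{-\gamma_j}<0.03$. For rival $j$ and $u_j\le t\le u_{j+1}$,
$$\sum_{i\le t}ED_i=2\Delta t-10\Delta u_{j-1}\le-2\Delta u_{j-1}.$$
By Kolmogorov's inequality, the centered partial sums stay below $\Delta u_{j-1}$ up to time $u_{j+1}$, except with probability
$$\frac{12\Delta u_{j+1}}{(\Delta u_{j-1})^2}=\frac{48}{\Delta u_{j-1}} .$$
These probabilities sum to at most $96/(cK)=o(1)$. For large $K$ we have $b\le\Delta u_0$, so outside these events $b+\sum_{i\le t}D_i\le0$ throughout $[u_j,u_{j+1}]$. Validity in Equation~\eqref{eq:validity} now gives
\begin{equation}
\label{eq:late}
\mathbb P'\big(u_1\le\nu\le u_{J+1},\ \hat w=w^\star\big)\le\alpha+0.03+o(1).
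\end{equation}

\paragraph{Step 4: The rivals cannot be detected.}
We bound $\KL(\mathbb P\|\mathbb P')$ for the joint laws of $w^\star$, the seed and the first $u_{J+1}$ rounds. Condition on $w^\star$, and let $\mathcal S$ be the other $K-1$ arms. Then $\mathbb P$ is the law $P$ of Appendix~\ref{appendix:hidden}. Write $P^j$ and $R^j(w)$ for $P^\mu$ and $R_{u_{J+1}}^\mu(w)$ when $\mu$ is rival $j$. The factorization over arms gives
$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{w\in\mathcal S}(1+X_w),\qquad X_w:=\sum_{j=1}^J\epsilon_j\big(R^j(w)-1\big).$$
Each $R^j(w)$ is a likelihood ratio between equivalent laws, so $E_PX_w=0$. The divergence therefore equals $\sum_wE_Ph(X_w)$, where $h(x):=x-\log(1+x)$.

Let $r=K^{1/4}$, and split $X_w=X_w'+X_w''$ with
$$X_w'':=\sum_{j=1}^J\epsilon_jR^j(w)\ind\{R^j(w)>r\}\ge0 .$$
Then $|X_w'|\le\epsilon r\le1/2$ for large $K$. Since $h'\le1$, and $h(x)\le x^2$ for $|x|\le1/2$, we have $h(X_w)\le\epsilon^2r^2+X_w''$. Hence the divergence is at most
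\begin{equation}
\label{eq:KLsum}
K\epsilon^2r^2+\sum_{j=1}^J\gamma_jP^j\big(R^j(v)>r\big).
\end{equation}
The first term is $O(J^4K^{-1/2})=o(1)$.

For the second term, $R^j(v)$ is at most $2J$ times the likelihood ratio of rival $j$ to decoy $j$. These two types differ only in the first $u_{j-1}$ rounds, and in those rounds rival $j$ agrees with the plain type. Lemma~\ref{lemma:hidden}(b) bounds the corresponding divergence by $O(\Delta^2u_{j-1}/K)=O(c2^j)$. Equation~\eqref{eq:KLtail} then gives
$$P^j\big(R^j(v)>r\big)\le\frac{O(c2^j)+1}{\log(r/(2J))}.$$
For large $K$ the denominator is at least $\frac15\log K$. Moreover, $\sum_j\gamma_j2^j=O(2^J)=O(\log K)$ and $\sum_j\gamma_j=O(J^2)$. So Equation~\eqref{eq:KLsum} is $O(c)+o(1)$ for every value of $w^\star$. Pinsker's inequality and Equation~\eqref{eq:late} yield
$$\mathbb P\big(u_1\le\nu\le u_{J+1},\ \hat w=w^\star\big)\le0.08+O(\sqrt c)+o(1).$$

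\paragraph{Step 5: Early stopping and conclusion.}
Now let $\mathcal S$ be the set of all arms, so that $\mathbb P=P^{\mathrm{leader}}$ with $v=w^\star$. Lemma~\ref{lemma:hidden}(a) with $r=2$ gives $P^{\mathrm{plain}}(\nu\le u_1,\ \hat w=v)\le2/K$. Lemma~\ref{lemma:hidden}(b) gives $\KL(P^{\mathrm{plain}}\|P^{\mathrm{leader}})=O(c)$ on the first $u_1$ rounds. By Pinsker's inequality,
$$\mathbb P\big(\nu\le u_1,\ \hat w=w^\star\big)\le O(\sqrt c)+o(1).$$
Choose $c$ small and then $K_0$ large. For $K\ge K_0$, the real agent declares $w^\star$ by time $u_{J+1}$ with $\mathbb P$-probability at most $0.2$, while Assumption~\ref{assumption:leader} holds with leader $w^\star$ with probability at least $0.8$. On some fixed table satisfying the assumption, the agent therefore declares the leader by that time with probability at most $1/4$. By Equation~\eqref{eq:validity}, it declares another arm with probability at most $\alpha$. Since $1/4+\alpha\le1/2$ and $u_{J+1}\ge cK\log K/\Delta^2$, this proves part (b). \qed

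\end{document}
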